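# Restoring Lagrange Duality for Sobolev Cones by Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether missing Lagrange multipliers can be recovered by describing the feasible set differently. We study the cone of nonnegative functions in the Sobolev space $H^s$, $s>0$, on the $d$-dimensional torus, and admit every description by continuous affine inequalities in a space $L^p$, $1<p<\infty$, with arbitrary auxiliary variables. Some description has strong duality for all solvable problems with a continuous convex objective if and only if the cone has nonempty interior. For $p=2$ and $0\le\alpha\le s$, some description provides multipliers for all nonnegative functionals in $H^{-\alpha}$ if and only if $\min\{\alpha,d/2\}<\min\{s,5/2\}$. In particular, no such description of the periodic obstacle problem in dimension $d\ge2$ has multipliers for all data of finite energy, but one has multipliers for all data with any additional Sobolev smoothness.

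**Key Words.** Lagrange duality, quasirelative interior, Sobolev spaces, obstacle problem, extended formulations.

## 1. Introduction

The positive cone of an infinite-dimensional space $L^p$, $p<\infty$, has no interior points, so the classical Slater condition is unavailable for inequalities in this space. The quasirelative interior of Borwein and Lewis (Ref. 1) gives a substitute when finitely many linear constraints are dualized. With infinitely many constraints it no longer suffices, and further hypotheses have been proposed, among them Assumption S (Refs. 2–3). Boţ, Csetnek and Moldovan (Ref. 4) showed that, for convex problems, this assumption is equivalent to strong duality. Later developments are discussed in Refs. 5–6.

Two examples in Ref. 4 suggest another approach. Example 3.2 there, which comes from Ref. 2, and Example 4.1 minimize the same functional over the same set $\ell^2_+$. With the constraints written as $2^{-n}x_n\ge0$, the duality gap is infinite. With $x_n\ge0$, strong duality holds. Thus one may ask whether the absence of multipliers is a property of the feasible set, or only of its description.

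We answer this question for the constraint $u\ge0$ on $u\in H^s$, which underlies obstacle problems and pointwise state constraints. Its natural multiplier is a measure. For the classical obstacle problem, this measure has an $L^2$ density when the load is in $L^2$ and the obstacle is in $H^2$ (cf. Ref. 7). For less regular data one can change the space in which multipliers are sought, as in the general theories of Refs. 8–9. We keep the multipliers in a Lebesgue space and change the constraints instead. Rescaling, redundant inequalities, a different measure space, and any Banach space of auxiliary variables are allowed. The constraints must remain affine, and all inequalities are dualized.

Our first result is that reformulation in some $L^p$, $1<p<\infty$, restores strong duality for all solvable problems with a continuous convex objective exactly when $s>d/2$. This is the range in which the Sobolev cone has an ordinary interior point. When $0<s\le d/2$, therefore, no sufficient regularity condition can hold for all objectives in any of these descriptions.

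Our second result determines what can be achieved in $L^2$. For $0\le\alpha\le s$, all nonnegative functionals in $H^{-\alpha}$ can be given multipliers exactly when
$$\min\{\alpha,d/2\}<\min\{s,5/2\}.$$
For $s=1$ and $d\ge2$, the usual description reaches only $\alpha=0$. We construct one that reaches every $\alpha<1$, and none reaches $\alpha=1$.

The closest earlier framework is that of extended formulations of finite-dimensional convex sets. We take from Yannakakis (Ref. 10) and from Gouveia, Parrilo and Thomas (Ref. 11, Theorem 2.4) the passage from multipliers to nonnegative factorizations. Our obstructions use test functions with many small holes, familiar from homogenization (Ref. 12), and the method of the Marcinkiewicz integral (Ref. 13). Our main construction is suggested by the relation between capacity and percolation on trees (Ref. 14), and it uses splines with nonnegative coefficients (cf. Ref. 15). The elementary decomposition by local minima in Theorem 4.1 is of a kind used in multilevel methods (Ref. 16).

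Section 2 contains the definitions and a uniform boundedness lemma. Section 3 proves the two impossibility results. Section 4 gives the construction, the classification theorems and the application to the obstacle problem.

## 2. Preliminaries

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $t\in\mathbb R$, let $H^t$ be the real Sobolev space on $\mathbb T^d$, with norm
$$\|u\|_t^2=\sum_{\xi\in\mathbb Z^d}(1+4\pi^2|\xi|^2)^t|\hat u(\xi)|^2,$$
and let $H^t_+$ be its cone of nonnegative elements. Throughout, $s>0$. The dual cone of $H^s_+$ is $H^{-s}_+$, and its elements are finite measures. The cone $H^s_+$ has nonempty interior if and only if $H^s\subseteq L^\infty$, that is, $s>d/2$.

All measure spaces $(\Omega,m)$ are $\sigma$-finite, $1<p<\infty$, and $1/p+1/q=1$. The quasirelative interior $\operatorname{qri}L^p_+$ consists of the functions in $L^p$ that are positive almost everywhere (Ref. 1). The letter $C$ denotes constants that may change from line to line.

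Fix an even smooth probability density $\rho$ supported in the unit ball, and put $\rho_r=r^{-d}\rho(\cdot/r)$ for $0<r\le1/4$. The rapid decay of $\hat\rho$ gives
$$\|\rho_r\|_{-s}^2\le\begin{cases}Cr^{2s-d},&s<d/2,\\ C\log(1/r),&s=d/2.\end{cases}\tag{1}$$

**Definition 2.1.** An *$L^p$-formulation* of $H^s_+$ consists of a Banach space $X$ and continuous affine maps $\pi:X\to H^s$ and $g:X\to L^p(\Omega,m)$ such that
$$H^s_+=\pi(\{x\in X:g(x)\in-L^p_+\}).$$

For a continuous convex function $f:H^s\to\mathbb R$, a formulation gives the problems
$$(\mathrm P)\quad\inf_{g(x)\le0}f(\pi(x)),\qquad(\mathrm{D_L})\quad\sup_{\lambda\in L^q_+}\inf_{x\in X}\,[f(\pi(x))+\langle\lambda,g(x)\rangle].$$
*Strong duality* means that their values agree and that $(\mathrm{D_L})$ has an optimal solution. Continuous affine equality constraints can be absorbed by passing to a closed affine subspace of $X$. This preserves strong duality, so our negative results cover such constraints too.

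**Definition 2.2.** A functional $\mu\in H^{-s}_+$ *has a multiplier* if some $\lambda\in L^q_+$ satisfies
$$\langle\mu,\pi(x)\rangle+\langle\lambda,g(x)\rangle=0,\quad\forall x\in X.\tag{2}$$
For $0\le\alpha\le s$, a formulation is *$\alpha$-regular* if every $\mu\in H^{-\alpha}_+$ has a multiplier. It is *regular* if it is $s$-regular.

An affine function that is bounded below on $X$ is constant. Hence $\mu$ has a multiplier exactly when strong duality holds for $f=\mu$. Other objectives are covered by the next statement.

**Proposition 2.1.** *Let $u_0$ minimize a continuous convex function $f$ over $H^s_+$.*

(a) *There is $\mu\in\partial f(u_0)\cap H^{-s}_+$ with $\langle\mu,u_0\rangle=0$. If such a $\mu$ has a multiplier, then strong duality holds.*

(b) *If $f$ is Gâteaux differentiable at $u_0$ and strong duality holds, then $f'(u_0)$ has a multiplier.*

**Proof.** (a) The subdifferential sum rule gives $\mu$. If (2) holds, then the Lagrangian equals $f(\pi(x))-\langle\mu,\pi(x)\rangle$, which is at least $f(u_0)$.

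(b) Let $x_0$ be feasible with $\pi(x_0)=u_0$, and let $\lambda$ solve the dual. Then $\langle\lambda,g(x_0)\rangle=0$, and $x_0$ minimizes the Lagrangian. For $\mu=f'(u_0)$, the affine function in (2) therefore has zero derivative and vanishes at $x_0$. □

Thus a formulation is regular exactly when strong duality holds for every solvable problem $(\mathrm P)$.

**Example 2.1.** The usual formulation has $X=H^s$, $\pi(u)=u$ and $g(u)=-u\in L^2(\mathbb T^d)$. It satisfies the quasirelative Slater condition
$$\exists\,\bar x\in X:\quad g(\bar x)\in-\operatorname{qri}L^p_+,\tag{3}$$
with $\bar x=1$. Nevertheless, $\mu$ has a multiplier only if $\mu\in L^2$.

**Remark 2.1.** Condition (3) can always be arranged. By $\sigma$-finiteness, countably many feasible points exhaust the supports of the functions $g(x)$, $x$ feasible, up to null sets. A convergent convex combination of these points with positive weights gives a feasible $\bar x$ for which $\Omega_0=\{g(\bar x)<0\}$ is maximal. Restrict $X$ to the closed affine subspace where $g(x)=0$ outside $\Omega_0$, and replace $\Omega$ by $\Omega_0$. The feasible set is unchanged, multipliers are preserved, and (3) holds.

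Definition 2.2 imposes no bounds on the multipliers. The following lemma supplies bounds locally.

**Lemma 2.1.** *Suppose that $H^s_+$ has an $\alpha$-regular $L^p$-formulation. Then there are a closed ball $B\subset\mathbb T^d$ and a constant $M$ with the following property. To all $u\in H^s_+$ and $\mu\in H^{-\alpha}_+$ supported in $B$ one can assign $a(u)\in L^p_+$ and $b(\mu)\in L^q_+$ such that*
$$\langle\mu,u\rangle=\int a(u)b(\mu)\,dm,\qquad\|a(u)\|_{L^p}\le M\|u\|_s,\qquad\|b(\mu)\|_{L^q}\le M\|\mu\|_{-\alpha}.\tag{4}$$

**Proof.** For each $u\in H^s_+$ choose a feasible $x$ with $\pi(x)=u$, and put $a_0(u)=-g(x)$. For each $\mu\in H^{-\alpha}_+$ choose a multiplier $b_0(\mu)$. Then
$$\langle\mu,u\rangle=\int a_0(u)b_0(\mu)\,dm,\quad\forall u\in H^s_+,\ \forall\mu\in H^{-\alpha}_+.\tag{5}$$
The rest of the proof uses only (5).

Replace each $a_0(u)$ by the element of least norm in $L^p_+$ that satisfies (5) for all $\mu$. Keeping the new $a_0$ fixed, do the same for $b_0$. By weak compactness, the functions $u\mapsto\|a_0(u)\|_{L^p}$ and $\mu\mapsto\|b_0(\mu)\|_{L^q}$ are now lower semicontinuous.

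Choose pairwise disjoint closed balls $B_n$, $n\ge1$. Let $E_n\subset H^s_+$ and $F_n\subset H^{-\alpha}_+$ consist of the elements supported in $B_n$ with norm at most $2^{-n}$. The product
$$Z=\prod_{n\ge1}\big[(E_n\times\{0\})\cup(\{0\}\times F_n)\big]$$
is completely metrizable, and summation maps it continuously into $H^s_+\times H^{-\alpha}_+$. By Baire's theorem, both lower semicontinuous functions are bounded on the sums arising from some nonempty open subset of $Z$.

This open set contains all sequences with a certain fixed initial segment, say of length $n-1$. Let $(u_0,\mu_0)$ be the sum of that segment. Then $a_0(u_0+u)$ is bounded for $u\in E_n$, and $b_0(\mu_0+\mu)$ is bounded for $\mu\in F_n$. Disjointness of the supports gives
$$\langle\mu_0+\mu,u_0+u\rangle=\langle\mu,u\rangle.$$
Take $B=B_n$. Define $a(u)=a_0(u_0+u)$ and $b(\mu)=b_0(\mu_0+\mu)$ for elements of norm $2^{-n}$, and extend both maps by positive homogeneity. □

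## 3. Two Obstructions to Strong Duality

We show that (4) is impossible in two situations.

### 3.1. The Cone with Empty Interior

In this subsection $0<s\le d/2$. For $\delta=2^{-\ell}$, with $\ell\ge2$ an integer, put
$$\kappa=\delta^{d-2s}\quad\text{if }s<d/2,\qquad\kappa=1/\ell\quad\text{if }s=d/2.$$
As $\delta\to0$, we have $\kappa\to0$ and $\kappa\delta^{-d}\to\infty$.

**Lemma 3.1.** *There are smooth functions $\eta$ and $\nu$, supported in the ball of radius $\delta/4$ about the origin, such that $0\le\eta\le1$, $\nu$ is a probability density, and $\eta=1$ on $\operatorname{supp}\nu$. Their translates $\eta_v$ and $\nu_v$ satisfy*
$$\Big\|\sum_{v\in U}\eta_v\Big\|_s^2\le C\kappa|U|,\qquad\|\nu_v\|_{-s}^2\le C/\kappa\tag{6}$$
*for every $\delta$-separated set $U$, with $C$ independent of $\delta$ and $U$.*

**Proof.** Fix a smooth $\zeta$ with $0\le\zeta\le1$, supported in the ball of radius $1/4$ and equal to one on the ball of radius $1/8$. For $r\le\delta$, put $F_r=\sum_{v\in U}\zeta((\cdot-v)/r)$. Then
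$$\|F_r\|_t^2\le C_t|U|r^{d-2t},\quad t\ge0.$$
This follows from disjointness of the supports for integer $t$, and by interpolation for other $t$. If $s<d/2$, take $\eta=\zeta(\cdot/\delta)$ and $\nu=\rho_{\delta/8}$, and use (1).

If $s=d/2$, put $r_i=2^{-i}\delta$ and take
$$\eta=\frac1\ell\sum_{i=1}^{\ell}\zeta(\cdot/r_i),\qquad\nu=\rho_{\delta^2/8}.$$
For $i\le j$, the inner product of $F_{r_i}$ and $F_{r_j}$ in $H^s$ has absolute value at most
$$\|F_{r_i}\|_d\|F_{r_j}\|_0\le C|U|2^{-(j-i)d/2}.$$
Summation gives the first bound in (6), and (1) gives the second. □

**Theorem 3.1.** *If $0<s\le d/2$ and $1<p<\infty$, then $H^s_+$ has no regular $L^p$-formulation.*

**Proof.** Suppose otherwise, and take $B,M,a,b$ from Lemma 2.1 with $\alpha=s$.

*The case $p=2$.* Choose a smooth $\chi\ge0$ supported in $B$ and equal to one near a smaller closed ball $B'$. For small $\delta$, let $V=B'\cap\delta\mathbb Z^d$. Its cardinality $n$ is comparable to $\delta^{-d}$. For $U\subseteq V$, the function $u_U=\chi-\sum_{v\in U}\eta_v$ is nonnegative, and
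$$\langle\nu_v,u_U\rangle=\mathbf 1_{\{v\notin U\}},\qquad\|u_U\|_s^2\le C(1+\kappa|U|).\tag{7}$$
Write $b_v=b(\nu_v)$ and define, on $\Omega$,
$$\bar b=\frac1n\sum_{v\in V}b_v,\qquad w=\frac1n\sum_{v\in V}b_v^2,\qquad\beta=\frac1n\,|\{v\in V:b_v>0\}|.$$
Then $\bar b^2\le\beta w$ and $\int w\,dm\le CM^2/\kappa$.

Let $k$ be an integer with $1/\kappa\le k\le n/2$, and let $U$ be the set obtained by $k$ independent uniform draws from $V$. By (4) and (7), $a(u_U)$ vanishes almost everywhere outside
$$\Omega_U=\{\omega:b_v(\omega)=0\text{ for all }v\in U\}.$$
Also, $\int a(u_U)\bar b\,dm=1-|U|/n\ge1/2$. The Cauchy–Schwarz inequality gives
$$1\le CM^2k\kappa\int_{\Omega_U}\beta w\,dm.$$
A fixed $\omega$ belongs to $\Omega_U$ with probability $(1-\beta(\omega))^k$. Taking expectations, we obtain
$$1\le CM^2\kappa\int k\beta e^{-k\beta}w\,dm.$$
Sum this over the powers of two $k\in[1/\kappa,n/2]$. Since $\sum_{j\ge0}2^j\beta e^{-2^j\beta}$ is bounded independently of $\beta\ge0$, the number of these powers is at most $CM^4$. This contradicts $n\kappa\to\infty$.

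*The case $p\ne2$.* Now fix a set $V$ of $n$ interior points of $B$. The kernel of $(1-\Delta)^{-s}$ is smooth away from the origin. Hence the inner products of distinct $\nu_v$ in $H^{-s}$ remain bounded as $\delta\to0$. For sufficiently small $\delta$ and all $U\subseteq V$, we therefore have
$$\Big\|\sum_{v\in U}\eta_v\Big\|_s^2\le Cn\kappa,\qquad\Big\|\sum_{v\in U}\nu_v\Big\|_{-s}^2\le Cn/\kappa,$$
with $C$ independent of $n$. Moreover, $\langle\nu_v,\eta_{v'}\rangle=\mathbf 1_{\{v=v'\}}$.

Suppose that $p>2$. Put
$$a_v=a(\eta_v),\qquad b_U=b\Big(\sum_{v\in U}\nu_v\Big),\qquad S(\omega)=\{v:a_v(\omega)>0\}.$$
The function $b_U$ vanishes almost everywhere on $\{S\not\subseteq U\}$, so
$$|U|\le\Big\|\mathbf 1_{\{S\subseteq U\}}\sum_va_v\Big\|_{L^p}\|b_U\|_{L^q}.$$
For a uniformly random subset $U$ of $V$, the expected $p$th power of the first factor is at most
$$\int2^{-|S|}|S|^{p-1}\sum_va_v^p\,dm\le CnM^p\kappa^{p/2}.$$
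Thus $n/2\le CM^2n^{1/p+1/2}$, which fails for large $n$. If $p<2$, interchange $(a,\eta,p,\kappa)$ and $(b,\nu,q,1/\kappa)$. □

**Remark 3.1.** The balls in Lemma 2.1 may all be chosen inside any given ball. The same proof therefore applies to the positive cone of $H^1_0(D)$, for every nonempty open set $D\subseteq\mathbb R^d$ with $d\ge2$.

### 3.2. The Cone in Five or More Dimensions

The second obstruction is present for arbitrarily large $s$. It rests on an inequality for nonnegative functions of one variable.

**Lemma 3.2.** *Let $f\in H^2(\mathbb R)$ and $b\in L^2(\mathbb R)$ be nonnegative, and let $0<\varepsilon<1$. Then, with an absolute constant $C$,*
$$\int_\varepsilon^1\!\int_{\mathbb R}f(y+t)b(y)\,dy\,\frac{dt}{t^3}\le C\|f''\|_{L^2}\|b\|_{L^2}+\frac{4\log(1/\varepsilon)}{\varepsilon^2}\int_{\mathbb R}fb.$$

**Proof.** Taylor's formula and $f(y-t)\ge0$ give
$$f(y+t)\le2f(y)+|t|\int_{y-|t|}^{y+|t|}|f''|.\tag{8}$$
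Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator, and let $\mathcal M_\varepsilon$ be its version with radii at least $\varepsilon$. Put $F=\{f\le\varepsilon^2\mathcal M_\varepsilon f''\}$. If $y\notin F$ and $t\ge\varepsilon$, then (8) gives $f(y+t)\le4t^2\varepsilon^{-2}f(y)$. These points contribute at most the last term in the assertion.

Suppose that $F\ne\emptyset$, and put $r(x)=\varepsilon+\operatorname{dist}(x,F)$. Given $x$, choose $y\in F$ with $|x-y|\le r(x)$. Comparing intervals centered at $y$ with intervals centered at $x$, we get
$$\mathcal M_\varepsilon f''(y)\le\frac{2r(x)}{\varepsilon}\mathcal Mf''(x),\qquad\int_{y-r(x)}^{y+r(x)}|f''|\le4r(x)\mathcal Mf''(x).$$
By (8), it follows that $f(x)\le8r(x)^2\mathcal Mf''(x)$.

For every $y\in F$ and $t\ge\varepsilon$, we have $r(y+t)\le2t$. The contribution of $F$ is therefore at most
$$8\int\mathcal Mf''(x)\,r(x)^2\int_{|x-y|\ge r(x)/2}\frac{b(y)}{|x-y|^3}\,dy\,dx\le C\int\mathcal Mf''\,\mathcal Mb.$$
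The boundedness of $\mathcal M$ on $L^2$ (Ref. 13) completes the proof. □

**Theorem 3.2.** *If $d\ge5$ and $5/2\le\alpha\le s$, then $H^s_+$ has no $\alpha$-regular $L^2$-formulation.*

**Proof.** Such a formulation would be $5/2$-regular. The factorization (5) restricts to functions and measures that depend only on the first five variables. Since the proof of Lemma 2.1 uses only (5), we may assume (4) with $d=5$ and $\alpha=5/2$.

Regard $B$ as a Euclidean ball centered at zero. Choose $0<r<1/4$ and a smooth $\chi\ge0$ supported in $B$, with $\chi=1$ on $[-2r,2r]^5$. Put $Q=[-r,r]^5$ and $R=[-3,3]^5$. Writing $x=(x',x_5)$, define
$$z(x,y)=x_5-y_5-|x'-y'|^2,\qquad u_x=\chi\,z(x,\cdot)^2,\qquad\mu_y=\rho_h(\cdot-y)$$
for $x\in R$, $y\in Q$ and $0<h<r$. By (1) and the evenness of $\rho$,
$$\|u_x\|_s\le C,\qquad\|\mu_y\|_{-5/2}^2\le C\log(1/h),\qquad\langle\mu_y,u_x\rangle=z(x,y)^2+O(h^2).$$

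Partition $R$ and $Q$ into finitely many cubes of diameter at most $h^2$, and choose a representative point in each cube. Let $a_x$ and $b_y$ be the values of $a(u_{\cdot})$ and $b(\mu_{\cdot})$ at the representatives of $x$ and $y$. Extend them by zero outside $R$ and $Q$. These functions are jointly measurable, and
$$\int a_xb_y\,dm=z(x,y)^2+O(h^2)\quad\text{on }R\times Q.\tag{9}$$

Fix a smooth probability density $\psi$ supported in the unit ball of $\mathbb R^4$, and put
$$f_\omega(y)=\int a_{(y'+w,\;y_5+|w|^2)}(\omega)\,\psi(w)\,dw\ge0,\quad y\in\mathbb R^5.$$
The Fourier transform of $e^{i\xi_5|w|^2}$ on $\mathbb R^4$ has constant modulus $C|\xi_5|^{-2}$. Since $\hat\psi$ is integrable,
$$\Big|\int e^{i(\xi'\cdot w+\xi_5|w|^2)}\psi(w)\,dw\Big|\le C|\xi_5|^{-2}.$$
Plancherel's theorem and (4) now yield
$$\int_\Omega\|\partial_5^2f_\omega\|_{L^2(\mathbb R^5)}^2\,dm\le CM^2,\qquad\int_\Omega\int_Qb_y^2\,dy\,dm\le CM^2\log(1/h).$$
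On the other hand, (9) gives, uniformly for $0\le t\le1$,
$$\int_\Omega\int_Qf_\omega(y+te_5)b_y(\omega)\,dy\,dm=|Q|t^2+O(h^2).$$

Apply Lemma 3.2 with $\varepsilon=\sqrt h$ on almost every line parallel to $e_5$. Integration in $y'$ and $\omega$, together with the Cauchy–Schwarz inequality, gives
$$\tfrac12|Q|\log(1/h)\le CM^2\sqrt{\log(1/h)}+Ch\log(1/h).$$
This is false for small $h$. □

## 4. Sharp Strong Duality Theorems

We now construct formulations in the remaining cases. We first approximate a nonnegative function by splines with nonnegative coefficients. The differences of successive approximations change sign, so a second step is needed to obtain an exact nonnegative representation.

For a function of one variable, write $\delta_hf(x)=f(x+h)+f(x-h)-2f(x)$.

**Lemma 4.1.** *Let $0<s<5/2$ and $\beta>0$. For every sufficiently large integer $N$ there is a constant $C_N$ such that*
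$$\|(\delta_hf-\beta f)_+\|_0\le C_Nh^s\|f\|_s$$
*for all $f\in H^s_+(\mathbb T)$ and all $h=N^{-n}$, $n\ge0$.*

**Proof.** For $s\le2$, use $f\ge0$ and $\|\delta_hf\|_0\le Ch^s\|f\|_s$.

Let $2<s<5/2$, and denote the left side by $\Phi_n$. Note that $\Phi_0=0$. For $n\ge1$, put $\ell=Nh$ and partition $[0,1]$ into intervals $I$ of length $\ell$. Let $I^*$ be the concentric interval of length $3\ell$, with $f$ extended periodically. The constants below are independent of $N$.

There are polynomials $R_I$ of degree at most two and numbers $\varepsilon_I$ such that
$$R_I\ge0\ \text{ and }\ |f-R_I|\le\varepsilon_I\quad\text{on }I^*,\qquad\sum_I\ell\varepsilon_I^2\le C\ell^{2s}\|f\|_s^2.\tag{10}$$
Indeed, take the polynomial whose second derivative is the mean of $f''$ on $I^*$, and whose value and slope agree with those of $f$ at the center. Its uniform error is at most $C\ell^{s-1/2}$ times the Slobodeckij seminorm of $f''$ of order $s-2$ on $I^*$. Adding this error bound makes the polynomial nonnegative. Summing the squared seminorms gives (10).

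Fix $I$, and write $R=R_I$ and $r=R''$. We claim that, for large $N$,
$$\int_I(rh^2-\beta R)_+^2\le CN^{-5}\int_I(r\ell^2-\beta R)_+^2.\tag{11}$$
If the left side is nonzero, then some $x_0\in I$ satisfies $0\le\beta R(x_0)<rh^2$. Since $R(x_0\pm h)\ge0$, we have $|R'(x_0)|\le Crh$. Consequently,
$$\big|R(x)-\tfrac r2(x-x_0)^2\big|\le\tfrac r4(x-x_0)^2+Crh^2.$$
The left integrand in (11) is thus at most $r^2h^4$, and it vanishes for $|x-x_0|>Ch$. For large $N$, the right integrand is at least $r^2\ell^4/4$ on a subinterval of $I$ of length $\ell/C$. This proves (11).

On $I$, for $t=h$ and for $t=\ell$, the function $\delta_tf-\beta f$ differs from $rt^2-\beta R$ by at most $(4+\beta)\varepsilon_I$. Hence (10) and (11) give
$$\Phi_n^2\le CN^{-5}\Phi_{n-1}^2+CN^{-2s(n-1)}\|f\|_s^2.$$
Choose $N$ so large that $CN^{2s-5}\le1/2$, and iterate. □

Let $\varphi$ be the tensor product of $d$ centered cubic B-splines with integer knots. Fix an integer $N\ge2$. At level $n\ge0$, put $h=N^{-n}$ and $V_n=(\mathbb Z/N^n\mathbb Z)^d$, and regard the sets $V_n$ as disjoint. For $v\in V_n$, let $\varphi_v$ be the periodization of $\varphi(\cdot/h-v)$. We use the following standard properties (cf. Ref. 17).

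(i) The functions $\varphi_v$, $v\in V_n$, are nonnegative, sum to one, and have integral $h^d$.

(ii) For $v\in V_n$, one has $\varphi_v=\sum_{w\in V_{n+1}}P_{vw}\varphi_w$, where
$$P_{vw}\ge0,\qquad\sum_vP_{vw}=1,\qquad\sum_wP_{vw}=N^d.$$
We write $v\to w$ if $P_{vw}>0$. For each $w$ there are at most $4^d$ such $v$.

(iii) For $S=\sum_{v\in V_n}c_v\varphi_v$ and $0\le t\le3$,
$$h^d\sum_vc_v^2\le C\|S\|_0^2,\qquad\|S\|_t^2\le Ch^{d-2t}\sum_vc_v^2.$$

**Lemma 4.2.** *Let $0<s<5/2$, and let $N$ be sufficiently large. For every $u\in H^s_+$ there are coefficients $c_v\ge0$ such that the splines $S_n=\sum_{v\in V_n}c_v\varphi_v$ satisfy*
$$\|u-S_n\|_0\le C_NN^{-ns}\|u\|_s,\quad n\ge0.$$

**Proof.** Let $\delta_{h,i}$ be the second difference in the $i$th variable, and set
$$\tilde c_v=h^{-d}\int\Big(u-\frac13\sum_{i=1}^d\delta_{h,i}u\Big)\varphi_v,\quad v\in V_n.$$
The operator $u\mapsto\sum_v\tilde c_v\varphi_v$ is local at scale $h$ and uniformly bounded on $L^2$. On $\mathbb R^d$ it reproduces quadratic polynomials. Indeed, averaging against $h^{-d}\varphi_v$ and summing against $\varphi_v$ each add $h^2\Delta u/6$, and the difference term cancels both. The Bramble–Hilbert lemma and interpolation give
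$$\Big\|u-\sum_v\tilde c_v\varphi_v\Big\|_0\le Ch^s\|u\|_s.$$

Put $G=\frac13\sum_i(\delta_{h,i}u-3u/d)_+$. Then $(-\tilde c_v)_+\le h^{-d}\int G\varphi_v$. Jensen's inequality and Lemma 4.1, applied on coordinate lines, yield
$$h^d\sum_v(-\tilde c_v)_+^2\le\|G\|_0^2\le C_Nh^{2s}\|u\|_s^2.$$
By (iii), we may take $c_v=(\tilde c_v)_+$. □

For the second step we recall some identities for a Poisson point process $\Pi$ with finite intensity measure $\nu$ (Ref. 18). They follow by conditioning on the number of points. Let $f,z\in L^2(\nu)$ with $f\ge0$, and put
$$Z=\sum_{\omega\in\Pi}z(\omega),\qquad\mathcal L=e^{-\int(f-1)\,d\nu}\prod_{\omega\in\Pi}f(\omega).$$
Then
$$\mathbb EZ=\int z\,d\nu,\qquad\operatorname{Var}Z=\int z^2\,d\nu,\tag{12}$$
$$\mathbb E\mathcal L=1,\qquad\mathbb E\mathcal L^2=e^{\int(f-1)^2d\nu},\qquad\mathbb E[\mathcal LZ]=\int fz\,d\nu.\tag{13}$$

**Proposition 4.1.** *Let $0\le\alpha<\min\{s,5/2\}$. There are a measure space $(\Omega,m)$, a constant $C$ and a bounded linear operator $\Lambda:H^{-\alpha}\to L^2(\Omega,m)$ such that:*

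(a) $\Lambda(H^{-\alpha}_+)\subseteq L^2_+$;

(b) *for every $u\in H^s_+$ there is $a\in L^2_+$ with $\|a\|_{L^2}\le C\|u\|_s$ and*
$$\langle\mu,u\rangle=\int a\,\Lambda\mu\,dm,\quad\forall\mu\in H^{-\alpha}.$$

**Proof.** By decreasing $s$, we may assume that $\alpha<s<5/2$. Fix $\tau\in(\alpha,s)$. Choose $N$ so large that Lemma 4.2 applies and
$$4^dN^{2(\alpha-\tau)}<1,\qquad4N^{2(\tau-s)}<1.\tag{14}$$
Put $\theta=N^{2\tau-d}$, and fix an integer $i_0$ with $2^{i_0}\ge\theta N^d$. Constants may now depend on $N$.

*Step 1: a branching process.* Each particle of type $v\in V_n$ has a Poisson number of children of type $w\in V_{n+1}$, with mean $\theta P_{vw}^2$. All these numbers are independent. Let $(\Omega_v,\mathbb P_v)$ be the probability space of family trees with root of type $v$. The subtrees of the children of the root form a Poisson process on $\bigsqcup_{w:\,v\to w}\Omega_w$, with finite intensity
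$$\nu_v=\theta\sum_wP_{vw}^2\mathbb P_w.$$

For $\mu\in H^{-\alpha}$, write $\mu_v=\langle\mu,\varphi_v\rangle$. By (iii) and duality,
$$\sum_{v\in V_n}\mu_v^2\le CN^{-n(d-2\alpha)}\|\mu\|_{-\alpha}^2.\tag{15}$$
Given a level $L$, set $Z_v^L=\mu_v$ for $v\in V_L$. At earlier levels define a random variable on $\Omega_v$ by
$$Z_v^L=\sum_{(w,\omega)}\frac{Z_w^L(\omega)}{\theta P_{vw}},\tag{16}$$
where the sum runs over the children of the root, with their types $w$ and subtrees $\omega$.

By (ii) and (12), $(Z_v^L)_L$ is a martingale with mean $\mu_v$, and for $v$ at a level below $L$,
$$\mathbb E(Z_v^L)^2=\mu_v^2+\theta^{-1}\sum_{w:\,v\to w}\mathbb E(Z_w^L)^2.$$
Consequently,
$$\theta^{-n}\sum_{v\in V_n}\mathbb E(Z_v^L)^2\le\sum_{k\ge n}4^{d(k-n)}\theta^{-k}\sum_{w\in V_k}\mu_w^2.$$
By (14) and (15), these martingales converge almost surely and in $L^2$. Their limits $Z_v$ satisfy (16), and
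$$\sum_{n\ge0}\theta^{-n}\sum_{v\in V_n}\mathbb EZ_v^2\le C\sum_{k\ge0}\big(4^dN^{2(\alpha-\tau)}\big)^k\|\mu\|_{-\alpha}^2\le C\|\mu\|_{-\alpha}^2.\tag{17}$$
Each $Z_v$ is linear in $\mu$, and is nonnegative when $\mu\ge0$.

*Step 2: the operator.* For $0\le i\le i_0$, let $(\Omega_{v,i},\mathbb P_{v,i})$ be a copy of the tree space in which the intensity of the first generation is $2^{-i}\nu_v$. Later generations are unchanged. On this space put
$$Z_{v,i}=2^i\sum_{(w,\omega)}\frac{Z_w(\omega)}{\theta P_{vw}}.$$
We identify $\Omega_{v,0}$ with $\Omega_v$, so that $Z_{v,0}=Z_v$. By (12), $\mathbb EZ_{v,i}^2\le2^i\mathbb EZ_v^2$.

Let $\Omega$ be the disjoint union of all the spaces $\Omega_{v,i}$. For $v\in V_n$, define
$$m=2^i\theta^n\mathbb P_{v,i},\qquad\Lambda\mu=2^{-i}\theta^{-n}Z_{v,i}\qquad\text{on }\Omega_{v,i}.$$
Then $\|\Lambda\mu\|_{L^2}^2$ is at most $i_0+1$ times the left side of (17). Thus $\Lambda$ is bounded and satisfies (a). For $a=(a_{v,i})\in L^2(\Omega,m)$,
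$$\int a\,\Lambda\mu\,dm=\sum_{v,i}\mathbb E[a_{v,i}Z_{v,i}].\tag{18}$$

*Step 3: representing a spline.* Take $u\in H^s_+$ and its coefficients from Lemma 4.2. Put $\hat c_w=\sum_vc_vP_{vw}$, with $\hat c_w=0$ at level zero. The numbers $c_w-\hat c_w$, $w\in V_n$, are the coefficients of $S_n-S_{n-1}$, where $S_{-1}=0$. Hence
$$e_n:=\sum_{w\in V_n}(c_w-\hat c_w)^2\le CN^{n(d-2s)}\|u\|_s^2.\tag{19}$$

Fix $L$. We construct $a\ge0$ representing $S_L$, together with auxiliary variables $A_v\in L^2_+(\Omega_v,\mathbb P_v)$, by backward induction. Components of $a$ that are not specified below are zero. Start with $A_w=c_w$ for $w\in V_L$.

Suppose that the $A_w$ are known at level $n\ge1$. For $v\in V_{n-1}$ with $c_v>0$, we have $\hat c_w>0$ whenever $v\to w$. Define $f=A_w/\hat c_w$ on each such $\Omega_w$, and put
$$D_v=\int(f-1)^2\,d\nu_v.$$
Let $\mathcal L_{v,i}$ be the variable in (13) associated with $f$ and the intensity $2^{-i}\nu_v$. Then
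$$\mathbb E\mathcal L_{v,i}^2=e^{2^{-i}D_v},\qquad\mathbb E[c_v\mathcal L_{v,i}Z_{v,i}]=\sum_{w:\,v\to w}\frac{c_vP_{vw}}{\hat c_w}\,\mathbb E[A_wZ_w].\tag{20}$$
If $c_v=0$, put $D_v=0$.

Call $v$ *active* if $c_v>0$ and $D_v\le2^{i_0}$. For active $v$, let $i(v)$ be the least $i\ge0$ with $D_v\le2^i$. We distinguish three cases.

- If $v$ is active and $i(v)=0$, set $A_v=c_v\mathcal L_{v,0}$.
- If $v$ is active and $i(v)\ge1$, set $A_v=0$ and $a_{v,i(v)}=c_v\mathcal L_{v,i(v)}$.
- If $v$ is not active, set $A_v=0$.

For $w\in V_n$, set
$$a_{w,0}=t_wA_w,\qquad t_w=1-\sum_{v\text{ active},\ v\to w}\frac{c_vP_{vw}}{\hat c_w}\in[0,1].$$
By (20),
$$\sum_{w\in V_n}\mathbb E[A_wZ_w]=\sum_{v\in V_{n-1}}\mathbb E[A_vZ_v]+\sum_{v\in V_{n-1}}\sum_{i\ge1}\mathbb E[a_{v,i}Z_{v,i}]+\sum_{w\in V_n}\mathbb E[a_{w,0}Z_w].$$
At level zero, finish by setting $a_{v,0}=A_v$. None of these choices depends on $\mu$. Summing the preceding identities and using (18), we obtain
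$$\langle\mu,S_L\rangle=\int a\,\Lambda\mu\,dm,\quad\forall\mu\in H^{-\alpha}.\tag{21}$$

*Step 4: a bound independent of $L$.* For $0\le n\le L$, put
$$W_n=\theta^n\sum_{w\in V_n}\mathbb E(A_w-\hat c_w)^2,$$
and let $W_{L+1}=0$. Since $\sum_v(c_vP_{vw})^2\le\hat c_w^2$, the definition of $D_v$ gives
$$\theta^{n-1}\sum_{v\in V_{n-1}}c_v^2D_v\le W_n,\quad1\le n\le L.\tag{22}$$

In all three cases of Step 3,
$$\mathbb E(A_v-c_v)^2\le2c_v^2D_v.$$
In the first case this follows from $e^{D_v}-1\le2D_v$. In the other cases, $A_v=0$ and either $D_v>1$ or $c_v=0$. Therefore $W_n\le4W_{n+1}+2\theta^ne_n$. By (14) and (19),
$$\sum_{n=0}^LW_n\le3\sum_{n\ge0}(4\theta)^ne_n\le C\|u\|_s^2.\tag{23}$$

If $i(v)\ge1$, then $2^{i(v)}<2D_v$ and $\mathbb E\mathcal L_{v,i(v)}^2\le3$. By (22), the components $a_{v,i}$ with $v\in V_{n-1}$ and $i\ge1$ contribute at most $6W_n$ to $\|a\|_{L^2}^2$.

Next, $t_w\hat c_w=\sum_{v\text{ not active}}c_vP_{vw}$. If $v$ is not active and $c_v>0$, then $D_v>\theta N^d$. Jensen's inequality, (ii) and (22) give
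$$\theta^n\sum_{w\in V_n}(t_w\hat c_w)^2\le\theta^nN^d\sum_{\substack{v\in V_{n-1}\\ v\text{ not active}}}c_v^2\le W_n.$$
Since $(t_wA_w)^2\le2(A_w-\hat c_w)^2+2(t_w\hat c_w)^2$, the components $a_{w,0}$ at level $n\ge1$ contribute at most $4W_n$. At level zero they contribute $W_0$. Thus (23) yields $\|a\|_{L^2}\le C\|u\|_s$, independently of $L$.

Let $L\to\infty$ along a subsequence for which these functions converge weakly in $L^2$. The limit is nonnegative and satisfies the same bound. Since $S_L\to u$ in $H^0$, (21) gives the identity in (b) for smooth $\mu$. Density extends it to $H^{-\alpha}$. □

We can now prove the main results.

**Theorem 4.1.** *For $s>0$ and $d\ge1$, the following statements are equivalent:*

(i) *$H^s_+$ has a regular $L^p$-formulation for some $1<p<\infty$;*

(ii) *$H^s_+$ has nonempty interior, that is, $s>d/2$.*

**Proof.** Theorem 3.1 gives (i)$\Rightarrow$(ii).

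If $s>d/2$, then $H^s$ embeds in a Hölder space with exponent $\gamma\in(0,1)$. Fix $p>2d/\gamma$, and index $\ell^p$ by the half-open dyadic cubes $Q\subseteq[0,1)^d$. Write $n(Q)$ for the generation of $Q$. The operator
$$Ta=\sum_Q2^{-n(Q)\gamma/2}a_Q\mathbf 1_Q$$
is bounded from $\ell^p$ into the bounded Borel functions with the supremum norm.

For $u\in H^s_+$, put
$$a_Q=2^{n(Q)\gamma/2}\big(\inf_Qu-\inf_{\widehat Q}u\big),$$
where $\widehat Q$ is the parent of $Q$ and the second infimum is omitted in generation zero. Then $0\le a_Q\le C2^{-n(Q)\gamma/2}\|u\|_s$. Hence $a\in\ell^p_+$, and $Ta=u$ everywhere.

It follows that
$$X=\{(u,a)\in H^s\times\ell^p:u=Ta\text{ everywhere}\},\qquad\pi(u,a)=u,\qquad g(u,a)=-a$$
is a formulation. Every $\mu\in H^{-s}_+$ has the multiplier $\lambda_Q=2^{-n(Q)\gamma/2}\mu(Q)$, which belongs to $\ell^1\subseteq\ell^q$. □

**Theorem 4.2.** *Let $s>0$, $d\ge1$ and $0\le\alpha\le s$. The cone $H^s_+$ has an $\alpha$-regular $L^2$-formulation if and only if*
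$$\min\{\alpha,d/2\}<\min\{s,5/2\}.\tag{24}$$
*For fixed $s$ and $d$, a single $L^2$-formulation satisfies (3) and is $\alpha$-regular for all these $\alpha$. In particular, a regular $L^2$-formulation exists if and only if $s>d/2$ and $d\le4$.*

**Proof.** If (24) fails, then either $\alpha=s\le d/2$, or $\alpha\ge5/2$ and $d\ge5$. Theorems 3.1 and 3.2 exclude these cases.

For the converse, choose nonnegative numbers $\alpha_k$, $k\ge1$, increasing strictly to $\min\{s,5/2\}$. Let $\Omega_k$ and $\Lambda_k$ be given by Proposition 4.1. After multiplying $\Lambda_k$ by a positive constant, we may assume that the constant in part (b) is $2^{-k}$.

Let $\Omega$ be the disjoint union of the $\Omega_k$. Let $X$ be the closed subspace of $H^s\times L^2(\Omega)$ consisting of the pairs $(u,a)$ such that
$$\langle\mu,u\rangle=\int_{\Omega_k}a\,\Lambda_k\mu\,dm,\quad\forall k,\ \forall\mu\in H^{-\alpha_k}.$$
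Put $\pi(u,a)=u$ and $g(u,a)=-a$. Part (a) of Proposition 4.1 shows that $a\ge0$ implies $u\ge0$. Part (b) shows that every $u\in H^s_+$ occurs. We thus have a formulation. In it, every $\mu\in H^{-\alpha_k}_+$ has the multiplier $\Lambda_k\mu$, extended by zero.

Suppose that (24) holds. For large $k$, either $\alpha_k>\alpha$ or $\alpha_k>d/2$. In both cases $H^{-\alpha}_+\subseteq H^{-\alpha_k}$, since in the second case every finite measure belongs to $H^{-\alpha_k}$. Hence the formulation is $\alpha$-regular. Remark 2.1 provides (3). □

Finally, consider the obstacle problem
$$(\mathrm O)\qquad\inf\Big\{\tfrac12\|u\|_s^2-\langle F,u\rangle:u-\psi\in H^s_+\Big\},$$
with load $F\in H^{-s}$ and obstacle $\psi\in H^s$. A formulation of $H^s_+$ is applied to the variable $u-\psi$.

**Corollary 4.1.** (a) *Let $0<s\le d/2$ and $1<p<\infty$. For every $L^p$-formulation of $H^s_+$ there is $F\in H^{-s}$ such that strong duality fails for $(\mathrm O)$ with $\psi=0$.*

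(b) *Let $0<s\le5/2$ and $d\ge1$. There is an $L^2$-formulation satisfying (3) for which strong duality holds for $(\mathrm O)$ whenever $F\in H^{-s+\varepsilon}$ and $\psi\in H^{s+\varepsilon}$ for some $\varepsilon>0$.*

**Proof.** (a) By Theorem 3.1, some $\mu\in H^{-s}_+$ has no multiplier. For $F=-\mu$ and $\psi=0$, the solution is zero, and the derivative of the objective there is $\mu$. Apply Proposition 2.1(b).

(b) Use the formulation in Theorem 4.2. We may assume that $\varepsilon<\min\{s,1\}$. Put
$$w=(1-\Delta)^{-s}F-\psi\in H^{s+\varepsilon}.$$
The solution of $(\mathrm O)$ is $\psi+v$, where $v$ is the metric projection of $w$ onto $H^s_+$. This projection is nonexpansive and commutes with translations, so
$$\|v(\cdot+t)-v\|_s\le\|w(\cdot+t)-w\|_s.$$
The squared norm of $H^{s+\varepsilon}$ is equivalent to
$$\|v\|_s^2+\int_{|t|<1}\|v(\cdot+t)-v\|_s^2\,|t|^{-d-2\varepsilon}\,dt.$$
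Hence $v\in H^{s+\varepsilon}$. The derivative of the objective at the solution is therefore
$$(1-\Delta)^s(v-w)\in H^{-s+\varepsilon}_+.$$
It has a multiplier by Theorem 4.2 with $\alpha=s-\varepsilon$, and Proposition 2.1(a) completes the proof. □

**Example 4.1.** Both parts of Corollary 4.1 apply to the membrane energy $\|u\|_1^2=\int(|\nabla u|^2+u^2)$ in every dimension $d\ge2$. By the equivalence in Ref. 4, Assumption S fails for some finite-energy load in every $L^p$-formulation, $1<p<\infty$. In the formulation of Theorem 4.2, it holds for all data with any additional Sobolev smoothness. For pointwise constraints on states in $H^2$, a regular $L^2$-formulation exists exactly when $d\le3$.

**Remark 4.1.** For $p\ne2$, Theorem 3.1 excludes regular formulations when $s\le d/2$, and the proof of Theorem 4.1 constructs them for large $p$ when $s>d/2$. We have not determined the full analogue of (24) for these exponents.

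## References

1. BORWEIN, J.M., and LEWIS, A.S., *Partially finite convex programming, part I: Quasi relative interiors and duality theory*, Mathematical Programming, Vol. 57, pp. 15–48, 1992.

2. DANIELE, P., and GIUFFRÈ, S., *General infinite dimensional duality and applications to evolutionary network equilibrium problems*, Optimization Letters, Vol. 1, pp. 227–243, 2007.

3. DANIELE, P., GIUFFRÈ, S., IDONE, G., and MAUGERI, A., *Infinite dimensional duality and applications*, Mathematische Annalen, Vol. 339, pp. 221–239, 2007.

4. BOŢ, R.I., CSETNEK, E.R., and MOLDOVAN, A., *Revisiting some duality theorems via the quasirelative interior in convex optimization*, Journal of Optimization Theory and Applications, Vol. 139, pp. 67–84, 2008.

5. BOŢ, R.I., and CSETNEK, E.R., *Regularity conditions via generalized interiority notions in convex optimization: New achievements and their relation to some classical statements*, Optimization, Vol. 61, pp. 35–65, 2012.

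6. ZĂLINESCU, C., *On the use of the quasi-relative interior in optimization*, Optimization, Vol. 64, pp. 1795–1823, 2015.

7. BREZIS, H., and STAMPACCHIA, G., *Sur la régularité de la solution d'inéquations elliptiques*, Bulletin de la Société Mathématique de France, Vol. 96, pp. 153–180, 1968.

8. LÉONARD, C., *Convex minimization problems with weak constraint qualifications*, Journal of Convex Analysis, Vol. 17, pp. 321–348, 2010.

9. TAN, Z., *On Lagrange multipliers of constrained optimization in Hilbert spaces*, Preprint, arXiv:2306.03261.

10. YANNAKAKIS, M., *Expressing combinatorial optimization problems by linear programs*, Journal of Computer and System Sciences, Vol. 43, pp. 441–466, 1991.

11. GOUVEIA, J., PARRILO, P.A., and THOMAS, R.R., *Lifts of convex sets and cone factorizations*, Mathematics of Operations Research, Vol. 38, pp. 248–264, 2013.

12. CIORANESCU, D., and MURAT, F., *A strange term coming from nowhere*, Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, pp. 45–93, 1997.

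13. STEIN, E.M., *Singular integrals and differentiability properties of functions*, Princeton University Press, Princeton, 1970.

14. LYONS, R., *Random walks, capacity and percolation on trees*, Annals of Probability, Vol. 20, pp. 2043–2088, 1992.

15. DE BOOR, C., and DANIEL, J.W., *Splines with nonnegative B-spline coefficients*, Mathematics of Computation, Vol. 28, pp. 565–568, 1974.

16. TAI, X.-C., *Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities*, Numerische Mathematik, Vol. 93, pp. 755–786, 2003.

17. DE BOOR, C., *A practical guide to splines*, Revised edition, Springer, New York, 2001.

18. LAST, G., and PENROSE, M., *Lectures on the Poisson process*, Cambridge University Press, Cambridge, 2017.
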